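# Rheology-independent conditions that exclude stick-slip and hunting with viscoelastic FrBD friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viscoelastic *Friction with Bristle Dynamics* (FrBD) models are passive, but passivity does not decide whether a servo will stick-slip or hunt. This paper proves two further dissipation inequalities, which concern the rate of the friction force. They hold for the unregularized models when the friction coefficient is even, nonincreasing with speed, and sufficiently regular, as are constant coefficients and Stribeck curves with exponent at least one. The supply rates depend on the model through one explicit constant, which is independent of the number and the values of the springs and dashpots. A frequency-domain criterion follows for the global convergence of stable linear systems with any number of contacts under constant normal loads. For a PID-controlled mass following a set point or a ramp, it reduces to an explicit condition on the gains. With a constant friction coefficient, this is the Routh–Hurwitz condition of the frictionless loop, and is exact up to its boundary. With a Stribeck curve, the required damping is within an explicit factor of the least that can work for all speeds and rheologies.

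## I. Introduction

Friction limits precision motion through two self-excited oscillations: *stick-slip* about a constant speed, and *hunting* about a set point under integral action. Reproducing both was a main test of the LuGre model [3]. The corresponding design question is which gains exclude them for every initial condition.

Much is known for static friction laws. With Coulomb friction, a stabilizing PID controller produces no stick-slip limit cycle [4], and the set of equilibria is globally asymptotically stable [5]. With a static Stribeck law, there are reset controllers [6] and matrix-inequality tests for steady sliding [7]. Loops with LuGre friction have been studied numerically and by linearization [8], [9]. The closest global analyses for dynamic friction are those of Altpeter [10], who treats PI velocity and PID position loops by passivity and Lyapunov arguments, and of Ouyang and Jayawardhana [11], who treat rate-independent Duhem operators, including the Dahl model. A quantitative comparison with the conditions of [10] is not attempted here.

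Romano, Aamo, Åslund, and Frisk [1] recently extended their FrBD framework [2] to Generalized Maxwell (GM) and Generalized Kelvin–Voigt (GKV) bristles. They proved boundedness and passivity, and obtained tracking with an observer containing an exact copy of the friction model. Such a model has $2n+1$ rheological parameters, which are much harder to measure than the steady friction curve. This raises the question of whether the curve alone can certify global stability, or whether some relaxation spectrum could always sustain an oscillation.

This paper shows that the curve suffices, under Assumption II.1 below. The curve determines a constant $\ell$. Consider a mass $m$ under a constant normal load $p$ and PID control, with a reference of constant, possibly zero, speed. The tracking error tends to zero for every rheology and every initial condition if

$$
k_d>p\ell,\qquad (k_d-p\ell)\,k_p>m k_i+6p\ell\sqrt{k_i(k_d-p\ell)}, \tag{1}
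$$

where $k_i>0$. Without the integrator, $k_d>p\ell$ and $k_p>0$ exclude stick-slip at all speeds. For a constant friction coefficient, $\ell=0$, and the gain condition of [5] carries over unchanged to the Dahl model and all its GM and GKV extensions.

The results rest on two dissipation inequalities (Theorem III.4). The first is a form of Krasovskii passivity [12], and the second is of Popov type. The main observation is that, at any fixed speed, the model is itself a linear spring–dashpot network. An argument in the spirit of Zames and Falb [13] can therefore be applied at each speed separately, in modal coordinates that change with the speed, and then integrated over all speeds. The Stribeck effect is handled through the classical monotonicity of Fisher information under Markov dynamics. The passage to the closed loop follows the method of integral quadratic constraints [14].

### Notation and preliminaries

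For $s\in\mathbb R$, $s^\pm\triangleq\max\{\pm s,0\}$. The vector of ones is $\mathbf 1$, $|\cdot|_\infty$ is the maximum norm, and $\operatorname{He}X\triangleq(X+X^*)/2$. The letters $c$ and $\lambda$ denote positive constants, independent of time, which may change between occurrences.

Derivatives of Lipschitz functions are understood almost everywhere (a.e.). Such a derivative vanishes a.e. on each level set of the function. On any half-line, the following classical inequalities hold, the second being Landau's:

$$
\|g\|_\infty^3\le 3\|\dot g\|_\infty\|g\|_2^2,\qquad \|\dot g\|_\infty^2\le4\|g\|_\infty\|\ddot g\|_\infty. \tag{2}
$$

## II. Model formulation

Let $v$ be the relative velocity, $z$ the bristle deflection, $f$ the friction force per unit load, and $\mu$ the friction coefficient. With $a(v)\triangleq|v|/\mu(v)$, the unregularized FrBD$_{n+1}$-GKV model of [1] is

$$
\dot z=v-a(v)f,\qquad f=\bar k_0\Big(z-\sum_{i=1}^n z_i\Big),\qquad f=\bar k_iz_i+\bar c_i\dot z_i\quad(1\le i\le n).
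$$

A *rheology* is a choice of $n\ge0$ and of positive $\bar k_i,\bar c_i$. The GM variant needs no separate treatment. After merging branches with equal relaxation times, it differs from an equivalent GKV model [1] by a linear change of state.

Set $y_0\triangleq f$, $y_i\triangleq\bar k_iz_i$, $J\triangleq\operatorname{diag}(1/\bar k_0,\dots,1/\bar k_n)$, and $e\triangleq[1\;0\;\cdots\;0]^{\mathrm T}$. Define the symmetric matrices $\Lambda$ and $\Lambda_\alpha$ by

$$
y^{\mathrm T}\Lambda y=\sum_{i=1}^n\frac{(y_0-y_i)^2}{\bar c_i},\qquad \Lambda_\alpha\triangleq\Lambda+\alpha ee^{\mathrm T}.
$$

Then $\Lambda\mathbf 1=0$, and $\Lambda_\alpha$ is positive definite for $\alpha>0$. A bristle deflected at the rate $w$ obeys

$$
J\dot y=-\Lambda y+ew. \tag{3}
$$

Substituting $w=g-a(v)y_0$, for a *source* $g$, gives

$$
J\dot y=-\Lambda_{a(v)}y+eg. \tag{4}
$$

The FrBD model is (4) with $g=v$. Other sources will be used in the proofs.

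**Assumption II.1.** The function $\mu$ is even, and is $C^1$ and nonincreasing on $[0,\infty)$, with $\mu_{\rm s}\triangleq\mu(0)$ and $\mu_{\rm d}\triangleq\inf\mu>0$. Moreover,

$$
\ell\triangleq\sup_{v>0,\ \mu(v)<\mu_{\rm s}}\frac{\mu_{\rm s}^2\,\big(\mu_{\rm s}a'(v)-1\big)^2}{2v\,\big(\mu_{\rm s}-\mu(v)\big)}<\infty, \tag{5}
$$

with $\ell\triangleq0$ when $\mu$ is constant.

This assumption is in force throughout, except in Proposition III.5. Viscous friction acting in parallel with the bristles is counted as part of the linear plant.

To estimate $\ell$, let $L\triangleq\sup_{v>0}(-\mu')$, $\rho\triangleq\mu_{\rm s}/\mu_{\rm d}$, and $\nu\triangleq\sup\big(-v\mu'/(\mu_{\rm s}-\mu)\big)$. Expanding the square in (5) gives

$$
\ell\le\tfrac12\big(\rho^2+2\rho^3+\nu\rho^4\big)L. \tag{6}
$$

The Stribeck curve $\mu=\mu_{\rm d}+(\mu_{\rm s}-\mu_{\rm d})\exp\big(-(|v|/v_{\rm S})^{\delta_{\rm S}}\big)$ has $\nu=\delta_{\rm S}$, and satisfies Assumption II.1 for every $\delta_{\rm S}\ge1$. For the parameters used in [1], $L\approx43$ s/m and $\ell\approx3.7L$.

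## III. Model properties

### A. Positivity and steady-state solution

At a constant speed $V\ne0$, the model has the unique steady state $\operatorname{sgn}(V)\mu(V)\mathbf 1$. Let $\mathcal Y(V)$ consist of this point, and let $\mathcal Y(0)\triangleq\{\phi\mathbf 1:|\phi|\le\mu_{\rm s}\}$.

**Lemma III.1 (Positivity and fading memory).** *Consider (4) with continuous $v$ and $g$.*

1. *If $g\ge0$, componentwise nonnegativity and positivity of $y$ are preserved.*
2. *If $g=v$, then $|y(t)|_\infty\le\max\{\mu_{\rm s},|y(0)|_\infty\}$.*
3. *If $g=0$, then $\int_0^\infty|\dot y|\,dt\le c|y(0)|$, where $c$ depends only on the rheology.*
4. *Let $g=\gamma(v)$, with $\gamma$ locally Lipschitz and $\gamma(0)=0$, and let $v$ and $y$ be bounded. For $V\in\mathbb R$, the residual $\varrho\triangleq e\gamma(V)-\Lambda_{a(V)}y$ satisfies*

$$
|\varrho(t)|\le c\,\mathrm e^{-\lambda t}|\varrho(0)|+c\int_0^t\mathrm e^{-\lambda(t-t')}|v(t')-V|\,dt',\qquad |\dot y|\le c\big(|\varrho|+|v-V|\big). \tag{7}
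$$

*Proof.* The off-diagonal entries of $-J^{-1}\Lambda_{a(v)}$ are nonnegative, which gives item 1. If $\bar y\ge\mu_{\rm s}$, then $\bar y\mathbf 1\mp y$ solves (4) with source $a(v)\bar y\mp v\ge0$, which gives item 2.

For item 4, write $J\dot y=\varrho+eo$, where $o=\gamma(v)-\gamma(V)-(a(v)-a(V))y_0$. Then $\dot\varrho=-\Lambda_{a(V)}J^{-1}(\varrho+eo)$. The residual lies in the range of $\Lambda_{a(V)}$, on which this linear system is exponentially stable. Since $|o|\le c|v-V|$, (7) follows.

For item 3, linearity allows the assumption $y(0)\ge0$. Then $\frac{d}{dt}\mathbf 1^{\mathrm T}Jy=-a(v)y_0$ shows that $\|a(v)y_0\|_1\le c|y(0)|$. The preceding stable system, with $V=0$ and $o=-a(v)y_0$, gives the claim. ∎

### B. Two estimates for the bristle element

Until the end of Section III-C, $\mu_{\rm s}=1$. This is obtained by dividing $y$, $\mu$, $\bar k_i$, $\bar c_i$, and $\ell$ by $\mu_{\rm s}$. For $r\ge0$, set

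$$
\delta(r)\triangleq1-\mu(r),\qquad b(r)\triangleq a(r)-r=a(r)\delta(r).
$$

The functions $a,b,\delta$ are nondecreasing, and $a'=1+b'\ge1/\mu\ge1$. Hence $a:[0,\infty)\to[0,\infty)$ has a Lipschitz inverse $\psi$. Definition (5) gives the first of the following inequalities, and the others follow by integration:

$$
b'^2\le2\ell r\delta\le2\ell b,\qquad \big|\sqrt{b(r_1)}-\sqrt{b(r_2)}\big|\le\sqrt{\ell/2}\;|r_1-r_2|,\qquad \delta\le\ell r/2. \tag{8}
$$

**Lemma III.2 (Level-set estimate).** *Let $y$ solve (3) on $[0,T]$, with $w$ Lipschitz, $y(0)=\bar y\mathbf 1$, and $y_0>0$. Then $\Theta\triangleq\psi\big((-w/y_0)^+\big)$ satisfies*

$$
-\int_0^T\dot y_0\,\Theta\,dt\ge0,\qquad -\int_0^T\dot y_0\,\dot\Theta\,dt\ge-\bar k_0|w(0)|\,\Theta(0). \tag{9}
$$

*Proof.* Fix a level $\xi>0$. Set $\alpha=a(\xi)$ and $\hat w=-(w+\alpha y_0)$, and let $\chi$ be the indicator of $\{\hat w>0\}=\{\Theta>\xi\}$. Equation (3) becomes $J\dot y=-\Lambda_\alpha y-e\hat w$.

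Choose a $J$-orthonormal basis with $\Lambda_\alpha u_j=\lambda_jJu_j$, where $\lambda_j>0$. Set $\pi_j=(e^{\mathrm T}u_j)^2$ and $\zeta_j=-(e^{\mathrm T}u_j)\,u_j^{\mathrm T}Jy$. Then

$$
-y_0=\sum_j\zeta_j,\qquad \dot\zeta_j=-\lambda_j\zeta_j+\pi_j\hat w,\qquad \sum_j\pi_j=\bar k_0.
$$

Since $\Lambda_\alpha\mathbf 1=\alpha e$, also $\lambda_j\zeta_j(0)=-\alpha\bar y\pi_j\le0$.

If $\hat w>0\ge\zeta_j$, then $\dot\zeta_j\ge0$. If $\hat w\le0<\zeta_j$, then $\dot\zeta_j\le0$. Therefore $\chi\dot\zeta_j\ge\frac{d}{dt}\zeta_j^+$ a.e., and

$$
\int_0^T\chi\dot\zeta_j\,dt\ge\zeta_j^+(T). \tag{10}
$$

Summing over $j$ gives $-\int_0^T\dot y_0\chi\,dt\ge0$. Since $\int_0^\infty\chi\,d\xi=\Theta$, integration over $\xi$ proves the first inequality.

Next, $-\dot y_0=\bar k_0\hat w-\sum_j\lambda_j\zeta_j$, and $\int_0^T\chi\dot{\hat w}\,dt=[\chi\hat w]_0^T$. Together with (10), this yields

$$
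\big[-\dot y_0\chi\big]_0^T+\int_0^T\ddot y_0\chi\,dt
=\sum_j\lambda_j\Big(\int_0^T\chi\dot\zeta_j\,dt-[\chi\zeta_j]_0^T\Big)\ge-\bar k_0\alpha\bar y\,\chi(0).
$$

If $\chi(0)=1$, then $\alpha\bar y<|w(0)|$, so the right-hand side is at least $-\bar k_0|w(0)|\chi(0)$. Integrating over $\xi$, and then by parts in time, proves the second inequality. ∎

**Lemma III.3 (Fisher information).** *Let $y$ be a componentwise positive solution of (3), with $w$ locally Lipschitz, and let $\varphi_i\triangleq\dot y_i/y_i$. Then $S\triangleq\frac12\sum_iJ_{ii}\dot y_i^2/y_i$ satisfies $\dot S\le\varphi_0\dot w-\frac12\varphi_0^2w$.*

*Proof.* Substituting (3) and its derivative into $\dot S=\sum_iJ_{ii}\big(\varphi_i\ddot y_i-\frac12\varphi_i^2\dot y_i\big)$ gives

$$
\dot S=\varphi_0\dot w-\tfrac12\varphi_0^2w-\sum_{i=1}^n\frac{y_0+y_i}{2\bar c_i}(\varphi_0-\varphi_i)^2. \qquad\blacksquare
$$

### C. Dissipativity of the force rate

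**Theorem III.4 (Rheology-independent dissipation inequalities).** *Under Assumption II.1, consider the FrBD model with any rheology, any initial condition, and a bounded Lipschitz input $v$ on $[0,\infty)$. Let $V\in\mathbb R$, $\kappa>0$, and $\Delta\triangleq|v(0)-V|+\operatorname{dist}(y(0),\mathcal Y(V))$. Then, for all $T\ge0$,*

$$
\int_0^T\big(\dot f\dot v+\ell\dot v^2\big)\,dt\ge-c\Delta, \tag{11}
$$

$$
\int_0^T\Big[\dot f\,(v-V)+3\ell\Big(\frac{\dot v^2}{\kappa}+\kappa(v-V)^2\Big)\Big]dt\ge-c\Delta-\beta(T). \tag{12}
$$

*Here $0\le\beta\le c$, and $\beta(T)\to0$ if $v(t)\to V$. The constant $c$ depends only on the model, on $V$ and $\kappa$, and on an upper bound for $|y(0)|$, $\|v\|_\infty$, and $\|\dot v\|_\infty$.*

*Proof.* Write $r=|v|$. Unless indicated otherwise, $a,b,\delta,\mu$ and their derivatives are evaluated at $r$.

*Step 1: splitting the force.* Let $\phi\mathbf 1$ be the point of $\mathcal Y(V)$ closest to $y(0)$. For $\eta\in(0,1]$, put

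$$
(\bar P,\bar N,\bar U)=(1-\eta)\Big(\frac{\mu(V)+\phi}2,\ \frac{\mu(V)-\phi}2,\ 1-\mu(V)\Big)+\frac\eta3(1,1,1).
$$

Let $\mathbf P,\mathbf N,\mathbf U$ solve (4) with sources $v^+,v^-,b$ and initial values $\bar P\mathbf 1,\bar N\mathbf 1,\bar U\mathbf 1$. Denote their zeroth components by $P,N,U$. By Lemma III.1 the three solutions are positive. Their sources add up to $a$, so $P+N+U=1$.

The corresponding inputs in (3) are

$$
w_P=v^+-aP,\qquad w_N=v^--aN,\qquad w_U=a(\delta-U).
$$

At $t=0$, they would vanish if $\eta=0$ and $v(0)=V$. Their initial values are therefore bounded by $c(\Delta+\eta)$.

The difference $y-\mathbf P+\mathbf N$ solves (4) with zero source, and its initial value is bounded by $c(\Delta+\eta)$. By item 3 of Lemma III.1, replacing $f$ by $P-N$ changes $\int\dot f\dot v\,dt$ and $\int\dot fv\,dt$ by at most $c(\Delta+\eta)$. Moreover,

$$
(\dot P-\dot N)\,v=-\dot Ur-2\dot Pv^--2\dot Nv^+. \tag{13}
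$$

The same identity holds with $v,r,v^\pm$ replaced by their time derivatives.

For $s\in(0,1]$, define

$$
R(s,r)\triangleq\psi\big((a-r/s)^+\big),\qquad Q(s,r)\triangleq\psi\big((a-b/s)^+\big).
$$

Both take values in $[0,r]$. Lemma III.2 applies to $\mathbf P$, $\mathbf N$, and $\mathbf U$, with $\Theta$ equal, respectively, to

$$
v^-+R(P,v^+),\qquad v^++R(N,v^-),\qquad Q(U,r). \tag{14}
$$

For $r>0$, $R$ is positive exactly when $s>\mu$, and in that region

$$
R_s=\frac{r}{s^2a'(R)},\qquad R_r=\frac{a'-1/s}{a'(R)},\qquad 0\le a'-1/s\le b'. \tag{15}
$$

Similarly, $Q$ is positive exactly when $s>\delta$. In that region, (8) and $Q\le r$ give

$$
0\le1-Q_r=\frac{b'(Q)+b'(r)(1-s)/s}{a'(Q)}\le\frac{\sqrt{2\ell b}}{s}. \tag{16}
$$

*Step 2: proof of (11).* Apply Lemma III.3 to $\mathbf U$, and write $\varphi=\dot U/U$. Using $w_U=b-aU$ and $a=r+b$,

$$
\dot S\le-\dot U\dot r+\varphi(1-U)\dot b-\tfrac12\varphi^2(b+aU)\le-\dot U\dot r+\frac{b'^2}{2b}\dot v^2. \tag{17}
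$$

Where $b=0$, also $b'=0$, and the last term is read as zero. Furthermore, $S\ge0$ and $S(0)=\bar k_0w_U(0)^2/(2\bar U)\le c(\Delta+\eta)^2/\eta$.

By (9) and (14),

$$
-\int_0^T\dot P\,\frac{dv^-}{dt}\,dt\ge-c(\Delta+\eta)+\int_0^T\dot P\,\frac{d}{dt}R(P,v^+)\,dt.
$$

The last integrand vanishes a.e. where $R=0$. Elsewhere $v>0$, and completing the square with (15) gives

$$
R_s\dot P^2+R_r\dot P\dot v\ge-\frac{R_r^2}{4R_s}\dot v^2\ge-\frac{b'^2}{4r}\dot v^2.
$$

The same estimate holds for $N$, with a loss only where $v<0$. In the differentiated form of (13), the total coefficient of the loss is therefore at most

$$
\frac{b'^2}{2b}+\frac{b'^2}{2r}=\frac{b'^2}{2r\delta}\le\ell.
$$

This proves (11) with right-hand side $-c(\Delta+\eta)^2/\eta$. Take $\eta=\min\{\Delta,1\}$ if $\Delta>0$, and let $\eta\to0$ otherwise.

*Step 3: a mean-square estimate for $U$.* Let $\delta_V=\delta(|V|)$, and let $\Phi(s)=\int_{\delta_V}^s(1-\delta_V/s')\,ds'$, which is convex and nonnegative. By convexity, the dashpots in (3) cannot increase $W=\sum_iJ_{ii}\Phi(\mathbf U_i)$. Hence

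$$
\dot W\le\Phi'(U)\,w_U=a\big(\sqrt\delta-\sqrt{\delta_V}\big)^2-a\Big(\sqrt U-\sqrt{\delta\delta_V/U}\Big)^2.
$$

The number $(\delta\delta_V)^{1/4}$ lies between $\sqrt U$ and $\sqrt{\delta\delta_V/U}$, and also between $\sqrt\delta$ and $\sqrt{\delta_V}$. Thus $E\triangleq\sqrt{2a}\,|\sqrt U-\sqrt\delta|$ satisfies

$$
E^2\le8a\big(\sqrt\delta-\sqrt{\delta_V}\big)^2-4\dot W.
$$

Since $a$ and $\delta$ are nondecreasing, $\sqrt a\,|\sqrt\delta-\sqrt{\delta_V}|\le|\sqrt{b(r)}-\sqrt{b(|V|)}|$. Also $W(0)\le c\eta$, because $|\bar U-\delta_V|\le\eta$ and $\bar U\ge\delta_V/3$. With (8), it follows that

$$
\int_0^TE^2\,dt\le4\ell\int_0^T(v-V)^2\,dt+c\eta. \tag{18}
$$

*Step 4: proof of (12).* By (9), (13), and (14), $\int_0^T(\dot P-\dot N)v\,dt\ge\int_0^TI\,dt$, where

$$
I=\dot U\big(Q(U,r)-r\big)+2\dot P\,R(P,v^+)+2\dot N\,R(N,v^-).
$$

Define

$$
\Psi=\int_0^UQ(s,r)\,ds-r(U-\delta)+2\int_0^PR(s,v^+)\,ds+2\int_0^NR(s,v^-)\,ds.
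$$

Since $P-\mu$ and $N-\mu$ do not exceed $\delta-U$, one has $|\Psi|\le3r|U-\delta|\le3|w_U|$.

The integrals in $\Psi$ are Lipschitz in their arguments, and are $C^1$ for $r>0$. Indeed, at each such $r$, the derivatives $Q_r$ and $R_r$ are continuous except at one value of $s$ each, and they are bounded by $c/\sqrt s$. Differentiation gives $I=\dot\Psi-r\dot\delta+I_1$, where, by (15),

$$
|I_1|\le\Big(\Big|\int_\delta^U(1-Q_r)\,ds\Big|+2b'(\delta-U)^+\Big)|\dot v|.
$$

It suffices to bound the bracket for $r>0$, since $\dot v=0$ a.e. where $r=0$.

- If $\delta=0$, the bracket vanishes by (16).
- If $U\ge\delta>0$, it is at most $\sqrt{2\ell b}\,\log(U/\delta)\le2\sqrt\ell E$, because $\log s\le2(\sqrt s-1)$.
- If $U<\delta$, it equals $(1+2b')(\delta-U)\le(2\sqrt\delta+4b'\sqrt\delta)(\sqrt\delta-\sqrt U)$. By (8), $2\sqrt\delta\le\sqrt{2\ell a}$ and $4b'\sqrt\delta\le4\delta\sqrt{1-\delta}\sqrt{2\ell a}\le2\sqrt{2\ell a}$. The bracket is then at most $3\sqrt\ell E$.

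In every case,

$$
|I_1|\le3\sqrt\ell\,E|\dot v|\le\frac{3\ell}\kappa\dot v^2+\frac{3\kappa}4E^2.
$$

Integrate, apply (18), and subtract $\int_0^TV\dot f\,dt$. The terms $\dot\Psi$, $r\dot\delta$, and $V\dot f$ are total derivatives. Choosing $\eta$ as in Step 2 gives (12) with

$$
\beta(T)=c\Big(|w_U(T)|+|v(T)-V|+\big|Vf(T)-|V|\mu(V)\big|\Big).
$$

This function is bounded. If $v\to V$, it tends to zero by (7), applied to $y$ and to $\mathbf U$, since $w_U=\mathbf 1^{\mathrm T}J\dot{\mathbf U}$. ∎

### D. Necessity of a restriction on the friction curve

It might be expected that a coefficient rising above its static value could only help. For viscoelastic bristles, such a coefficient rules out (11) with any rheology-independent constant.

**Proposition III.5.** *Let $\mu$ be even, positive, and $C^1$ on $[0,\infty)$. Suppose that (11) holds with a constant $\tilde\ell$ in place of $\ell$, for all rheologies with $n=1$ and all data with $\Delta=0$. Then $\mu\le\mu(0)$ and $\tilde\ell\ge L$.*

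*Proof.* Start from steady sliding at $V>0$, and take $\bar c_1=1/\gamma$. Fix a piecewise linear input on a bounded interval. Let $\bar k_1\to0$, which freezes $y_1$ at $\mu(V)$, and then let $\bar k_0\to\infty$ in

$$
\dot f/\bar k_0=v+\gamma y_1-(a(v)+\gamma)f.
$$

The force converges uniformly to $h(v)=(v+\gamma\mu(V))/(a(v)+\gamma)$.

Let the input move from $V$ to $v_1\ge0$ with a slope tending to zero, and then to $v_2>v_1$ with unit slope. Inequality (11) gives $h(v_2)-h(v_1)\ge-\tilde\ell(v_2-v_1)$. Consequently,

$$
h'(0^+)=\frac{1-\mu(V)/\mu(0)}{\gamma}\ge-\tilde\ell,\qquad h'(V)=\frac{a(V)\mu'(V)}{a(V)+\gamma}\ge-\tilde\ell.
$$

Letting $\gamma\to0$ proves both claims. ∎

## IV. Dynamical behavior and control applications

### A. Interconnection with a linear system

Consider a linear plant and controller, in feedback with finitely many contacts:

$$
\dot x=Ax-BF,\qquad v=V+Cx,\qquad F_j=p_jf_j. \tag{19}
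$$

Contact $j$ is an FrBD model with state $y^j$, input $v_j$, constant load $p_j>0$, and its own rheology and friction curve. Constant external forces are absorbed by a shift of $x$.

It is assumed that $A$ is Hurwitz and that $CA^{-1}B=0$. The latter condition says that constant forces cause no steady velocity error. Define

$$
Y(s)\triangleq CA^{-1}(sI-A)^{-1}B,\qquad \mathcal L\triangleq\operatorname{diag}(p_j\ell_j).
$$

Since $sY(s)=C(sI-A)^{-1}B$, the matrix $Y$ is the dynamic compliance seen by the contacts. Let $\mathcal E$ be the compact set of equilibria given by $y^j\in\mathcal Y_j(V_j)$ and $x=A^{-1}BF$.

**Theorem IV.1 (Absolute stability).** *Consider (19) under these assumptions, with each friction curve satisfying Assumption II.1. Suppose that, for some $\theta\ge0$ and $\kappa,\epsilon>0$, and all real $\omega$,*

$$
\operatorname{He}\big[(\theta+\mathrm j\omega)Y(\mathrm j\omega)\big]\succeq Y(\mathrm j\omega)^*\Big[\Big(\omega^2+3\theta\Big(\frac{\omega^2}\kappa+\kappa\Big)\Big)\mathcal L+\epsilon\omega^2I\Big]Y(\mathrm j\omega). \tag{20}
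$$

*Then, for all rheologies and all $V$:*

1. *Every solution is bounded, and $v\to V$, $\dot x\to0$, and $\dot y^j\to0$.*
2. *The set $\mathcal E$ is Lyapunov stable. It attracts every solution for which $|y^j(0)|_\infty\le\mu_{{\rm s},j}$ at each contact with $V_j=0$.*

*In particular, if no $V_j$ vanishes, steady sliding is globally asymptotically stable.*

*Proof.* By Lemma III.1, $F$ is bounded. Since $A$ is Hurwitz, solutions exist for all time, and $x,\dot x,\dot F,\dot v,\ddot v$ are bounded. These bounds are uniform over bounded sets of initial conditions, and so are the constants below.

The variable $\zeta=\dot x$ satisfies $\dot\zeta=A\zeta-B\dot F$, with $\dot v=C\zeta$ and $v-V=CA^{-1}\zeta$. Writing $|s|_{\mathcal L}^2=s^{\mathrm T}\mathcal Ls$, define

$$
\Sigma(\zeta,u)=u^{\mathrm T}(C+\theta CA^{-1})\zeta+\Big(1+\frac{3\theta}\kappa\Big)|C\zeta|_{\mathcal L}^2+3\theta\kappa|CA^{-1}\zeta|_{\mathcal L}^2+\epsilon|C\zeta|^2.
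$$

Add (11) to $\theta$ times (12), and sum over the contacts with weights $p_j$. This gives

$$
\int_0^T\Sigma(\zeta,\dot F)\,dt\ge\epsilon\int_0^T|\dot v|^2dt-c\sum_j\big(\Delta_j+\beta_j(T)\big).
$$

Let $u_T$ equal $\dot F$ on $[0,T]$ and zero afterwards. Let $\zeta_T$ solve $\dot\zeta_T=A\zeta_T-Bu_T$ with $\zeta_T(0)=0$. Plancherel's theorem and (20) give $\int_0^\infty\Sigma(\zeta_T,u_T)\,dt\le0$. Since $\Sigma(\cdot,0)\ge0$, the integral over $[0,T]$ is also nonpositive. On that interval, $\zeta-\zeta_T=\mathrm e^{At}\dot x(0)$ and all signals are bounded. Therefore

$$
\epsilon\int_0^T|\dot v|^2dt\le c\Big(|\dot x(0)|+\sum_j\big(\Delta_j+\beta_j(T)\big)\Big). \tag{21}
$$

Thus $\dot v\in L^2$. The first inequality in (2), applied on $[t,\infty)$, gives $\dot v\to0$. Since $v-V$ is the derivative of the bounded function $CA^{-1}x$, the second gives $v\to V$. By (7), the residuals $\varrho^j$ and the rates $\dot y^j$ tend to zero. Hence $\dot F\to0$ and $\dot x\to0$, which proves item 1.

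The distance from $\mathcal E$ is at most

$$
c\Big(|\dot x|+\sum_j|\varrho^j|+\sum_{j:\,V_j=0}\big(|y^j|_\infty-\mu_{{\rm s},j}\big)^+\Big). \tag{22}
$$

The last sum does not increase, by Lemma III.1. This proves attractivity.

For stability, let the initial distance from $\mathcal E$ be $\Delta_0\le1$. It is now known that $\beta_j(T)\to0$, so (21) gives $\|\dot v\|_2^2\le c\Delta_0$. By (2), $\|\dot v\|_\infty$ and $\|v-V\|_\infty$ are at most $c\Delta_0^{1/6}$. By (7), the same bound holds for $\varrho^j$ and $\dot F$, and hence for $\dot x$. Stability follows from (22). ∎

### B. Feedback control of a mechanical system

Let $q$ be the deviation of a linear structure from a reference moving at constant, possibly zero, speed. Under PID control,

$$
M\ddot q+D\dot q+Kq+K_{\rm I}\,q_{\rm I}=u_0-GF,\qquad \dot q_{\rm I}=q,\qquad v=V+G^{\mathrm T}\dot q, \tag{23}
$$

where $u_0$ is constant and $M,D,K$ are symmetric positive definite. The matrix $K_{\rm I}$ is either symmetric positive definite or zero. In the latter case, the state $q_{\rm I}$ is omitted. Set $D_*\triangleq G\mathcal LG^{\mathrm T}$.

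**Corollary IV.2 (Absence of stick-slip and hunting).** *Under Assumption II.1, the conclusions of Theorem IV.1 hold for (23) in each of the following cases:*

1. *$K_{\rm I}=0$ and $D\succ D_*$.*
2. *$K_{\rm I}\succ0$ and, for some $\theta,\kappa>0$,*

$$
D-D_*\succ\theta\big(M+3D_*/\kappa\big),\qquad \theta\big(K-3\kappa D_*\big)\succ K_{\rm I}.
$$

*In the second case, $q\to0$ for every initial condition. For a single mass with one contact, $(M,D,K,K_{\rm I},G)=(m,k_d,k_p,k_i,1)$, condition (1) is sufficient.*

*Proof.* In the first case, $A$ is Hurwitz because $M,D,K\succ0$. In the second, every eigenvalue solves $m's^3+d's^2+k's+k_{\rm I}'=0$, whose coefficients are the quadratic forms of $M,D,K,K_{\rm I}$ at one nonzero vector. These satisfy $d'>\theta m'$ and $\theta k'>k_{\rm I}'$, so $A$ is Hurwitz by Routh's test.

Here $Y=G^{\mathrm T}Z^{-1}G$, with $Z(s)=Ms^2+Ds+K+K_{\rm I}/s$. For $\omega\ne0$ and a complex vector $u$, put $\hat q=Z(\mathrm j\omega)^{-1}Gu$. The difference between the two sides of (20), evaluated at $u$, is

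$$
\hat q^*\Big[\theta(K-3\kappa D_*)-K_{\rm I}+\omega^2\big(D-D_*-\theta(M+3D_*/\kappa)-\epsilon GG^{\mathrm T}\big)\Big]\hat q.
$$

It is nonnegative for small $\epsilon$, with $\theta=0$ in the first case. Continuity covers $\omega=0$. In the second case, $\dot x\to0$ includes $q=\dot q_{\rm I}\to0$.

For a single mass with $k_i>0$, choose $\kappa=\sqrt{k_i/(k_d-p\ell)}$. Then (1) reads

$$
(k_d-p\ell)(k_p-3\kappa p\ell)>k_i(m+3p\ell/\kappa),
$$

so a suitable $\theta$ exists. ∎

**Proposition IV.3 (Sharpness).** *Consider the single mass, with $k_d,k_p>0$ and $k_i\ge0$.*

1. *If $k_dk_p<mk_i$, there are unbounded solutions for every rheology.*
2. *If $k_d<pL$, steady sliding is unstable for some speed and some rheology.*

*Proof.* In the first case, $A$ has an eigenvalue with positive real part. The corresponding modal coordinate is driven by a bounded force, and diverges if it is initially large.

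In the second case, choose $V>0$ with $k_d+p\mu'(V)<0$, and take $n=0$. The linearized characteristic equation is

$$
ms^3+\Big(k_d+\frac{p\mu'(V)}{1+s/(\bar k_0a(V))}\Big)s^2+k_ps+k_i=0,
$$

with a factor $s$ removed if $k_i=0$. In the limit $\bar k_0\to\infty$, the roots have positive sum. An unstable root therefore exists for large $\bar k_0$. ∎

For constant $\mu$, condition (1) is thus exact, except on the boundary $k_dk_p=mk_i$. For a Stribeck curve with $\delta_{\rm S}\ge1$ and $k_i=0$, the threshold damping for global stability at all speeds and for all rheologies lies between $pL$ and $p\ell$. By (6), the ratio of these values is bounded in terms of $\mu_{\rm s}/\mu_{\rm d}$ and $\delta_{\rm S}$ alone. For $0<\delta_{\rm S}<1$, $L=\infty$, and the same linearization shows that no finite damping works uniformly.

### C. The LuGre model

The LuGre model [3] is the case $n=0$, $\bar k_0=\sigma_0$, with the force $f$ replaced by $f+\sigma_1\dot z$.

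**Proposition IV.4.** *Suppose that Assumption II.1 holds and that $\bar a\triangleq\mu_{\rm s}\sup_{v>0}a'(v)<\infty$. For initial conditions with $|f(0)|\le\mu_{\rm s}$, Theorems III.4 and IV.1 and Corollary IV.2 hold for the LuGre model with $\ell$ replaced by $\ell+4\bar a\sigma_1$, for all $\sigma_0>0$ and $\sigma_1\ge0$.*

*Proof.* Let $w=\dot z$, $X=\sigma_0aw$, and $S_1=Xw/2\ge0$. Where $v\ne0$,

$$
\dot w=(1-a'f)\dot v-X,\qquad \dot S_1=-X^2+\Gamma X\dot v,\qquad \Gamma=1-a'f+\frac{a'w}{2a}.
$$

Since $|f|\le\mu_{\rm s}$ and $\bar a\ge1$, one has $|\Gamma|\le3\bar a$. Hence, a.e.,

$$
\dot w\dot v-\frac{\dot S_1}{3\bar a}\ge-\bar a\dot v^2-2|X\dot v|+\frac{X^2}{3\bar a}\ge-4\bar a\dot v^2.
$$

As $S_1(0)\le c\Delta$, this proves (11).

Next, $|w-(V-a(V)f)|\le2\bar a|v-V|$, and

$$
w\big(V-a(V)f\big)=-\frac{d}{dt}\,\frac{a(V)}{2\sigma_0}\big(f-\operatorname{sgn}(V)\mu(V)\big)^2.
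$$

Thus $\int_0^Tw^2dt\le4\bar a^2\int_0^T(v-V)^2dt+c\Delta$. Integrating $\dot w(v-V)$ by parts, and using $|w\dot v|\le\bar a\dot v^2/\kappa+\kappa w^2/(4\bar a)$, proves (12).

In the closed loop, $x+B\operatorname{col}(p_j\sigma_{1,j}z_j)$ solves a stable linear equation with bounded input, so $x$ is bounded. Also $|\dot F_j|\le c(|\dot v_j|+|\dot y^j|)$. The proof of Theorem IV.1 then applies, with $\sum_j|\dot y^j|$ added inside (22). ∎

## V. Conclusion

For friction curves satisfying Assumption II.1, the viscoelastic FrBD models obey two dissipation inequalities whose supply rates do not involve the rheology. Stick-slip and hunting can therefore be excluded globally by a linear controller, tuned from the linear plant, the normal loads, and the steady friction curves. Neither a friction observer nor an identified relaxation spectrum is needed.

The resulting PID condition is exact, up to its boundary, for a constant friction coefficient. For Stribeck curves, the exact damping threshold between $pL$ and $p\ell$ remains open. Regularized models, the first-order Kelvin–Voigt model of [2], time-varying loads, and nonlinear plants have not been treated.
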